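# Diagonal Rescaling without Rescaled Projections for Large-Scale Conic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a matrix-free primal-dual method must project onto diagonally rescaled cones in order to benefit from diagonal rescaling. We give a sparse reformulation on which the primal-dual hybrid gradient method (PDHG) projects only onto the standard cones. It attains the $O(1/N)$ guarantee of the rescaled problem, measured by the size of a solution and its slack, up to a factor $1+\chi$. Here $\chi$ is a condition number of the rescaling restricted to the cone and its dual. Its supremum over all diagonal rescalings is exactly $2$ for second-order cones and exactly $\sqrt n$ for the $n\times n$ semidefinite cone, and it is infinite for the exponential cone. Semidefinite programs can therefore be rescaled entry by entry at one eigendecomposition per PDHG step, with a loss that does not depend on the rescaling. Local linear convergence is preserved. No deterministic method that accesses the cone only through projections has a better dependence on $\chi$ and $N$.

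## 1 Introduction

A conic program optimizes a linear function over an affine section of a convex cone. Large instances are increasingly solved by PDHG, whose steps consist of matrix-vector products and projections onto the cone. Its speed depends heavily on how the rows and columns of the constraint matrix are scaled. In the ablation study of the conic solver PDCS (Lin et al. 2025), removing diagonal rescaling lowers the number of solved instances from 61 to 45 out of 62, the largest drop for any component.

For linear programs, rescaling does not affect the projections. For other programs, a positive diagonal matrix $D$ turns the cone $\mathcal K$ into a different cone $D\mathcal K$. Many solvers avoid this by allowing only those $D$ with $D\mathcal K=\mathcal K$. Lin et al. (2025) allow every $D$, and they project onto rescaled second-order and exponential cones by scalar root finding. They leave semidefinite programs for future work. There, the rescaled projection is a weighted nearest semidefinite matrix problem, for which no comparable formula is known.

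This raises the following question. *How much of the benefit of an arbitrary diagonal rescaling can be obtained from projections onto the standard cone alone?* Computing each rescaled projection by an inner accelerated gradient method costs a factor of order $\kappa(D)$, the ratio of the largest to the smallest scaling factor. This is as large as the gain that one hopes for. We show that a factor independent of $D$ suffices.

The contributions of this paper are as follows. (a) **A reformulation over the standard cones.** We rewrite the rescaled program so that PDHG uses the same step sizes and only standard projections. The sublinear guarantee grows by a factor $1+\chi$, and local error bounds carry over (Theorem 1). (b) **The exact price of rescaling.** We determine the worst value of $\chi$ over all $D$ for the three main nonpolyhedral cones (Theorem 2). The value $\sqrt n$ for the semidefinite cone rests on a scaling lemma for a positive matrix and its entrywise reciprocal. (c) **Lower bounds.** Cone-preserving rescaling of the original formulation can lose an unbounded factor (Proposition 2), and the factor $\chi$ in our guarantee is necessary (Theorem 3).

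The results are theoretical, and we report no numerical experiments.

### 1.1 Related literature

**Cone-preserving rescaling.** Pock and Chambolle (2011) proposed diagonal preconditioning for PDHG. SCS uses one scaling factor per cone (O'Donoghue et al. 2016). Li et al. (2026b) restrict the rescaling of semidefinite blocks to diagonal congruences, because entrywise rescaling does not preserve the cone. Xiong and Freund (2024) analyze rescalings by barrier Hessians, which leave self-scaled cones unchanged.

**Projections in a changed metric.** The closest work is Lin et al. (2025), whose base algorithm and convergence theorem we use. Li et al. (2026a) extend their root-finding projections to further cones. Liu et al. (2021) solve the subproblems of preconditioned PDHG by inner iterations, whose number depends on the conditioning of the preconditioner. Entrywise weighted semidefinite least squares is studied by Higham (2002), Qi and Sun (2011), and Tang and Toh (2026). We know of no earlier first-order bound for it that is uniform in the weights.

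**Techniques.** Moving a cone constraint onto a copy of the variable is standard in splitting methods. What is new here is the normalization of the copy and the guarantee that is uniform in $D$. The number $\chi$ is built from cone-restricted singular values (Amelunxen and Lotz 2014). Our scaling lemma maximizes a sum of logarithms, as in the factorization theorem of Lozanovskiĭ (1969) and the entropy splitting of Csiszár et al. (1990). It can be read as a weighted analogue of that splitting for theta bodies of graphs (see de Carli Silva and Tunçel 2017). The oracle lower bound uses the chain and resisting-oracle technique of Nemirovski and Yudin (1983).

### 1.2 Outline

Section 2 recalls rescaled conic programs and the base algorithm. Section 3 presents the reformulation and its convergence rates. Section 4 computes the price of rescaling, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the appendices.

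### 1.3 Notation

All cones are closed and convex, and $\mathcal K^*$ is the dual cone of $\mathcal K$. We write $\|\cdot\|$ for Euclidean norms and the induced operator norms. The space $\mathbb S^n$ of symmetric matrices carries the Frobenius norm. On it, $\preceq$ is the semidefinite order and $\le$ is the entrywise order. A positive diagonal map on $\mathbb S^n$ has the form $W\mapsto D\circ W$, where $\circ$ is the entrywise product and $D\in\mathbb S^n$ has positive entries. We write $1/D$ and $W/D$ for entrywise division. The second-order cone is $\mathcal K_{\rm soc}^d=\{(w_1,\bar w)\in\mathbb R^d:\|\bar w\|\le w_1\}$. The exponential cone $\mathcal K_{\exp}$ is the closure of $\{(r,s,t):s>0,\ t\ge se^{r/s}\}$.

## 2 Preliminaries of Rescaled Conic Programs and PDHG

After diagonal rescaling, a conic program takes the form
$$
\min_x\ \langle c,x\rangle\quad\text{s.t.}\quad Gx-h\in(D_{\rm d}\mathcal K_{\rm d})^*,\quad x\in D_{\rm p}\mathcal K_{\rm p}. \tag{1}
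$$
Here $c,G,h$ are the rescaled data, and $\mathcal K_{\rm p},\mathcal K_{\rm d}$ are products of standard cones. Step sizes and primal weights can be absorbed into the rescaling, so we assume $\|G\|\le1$ and use step sizes $1/2$.

Let $y$ be the dual variable. Put $z=(x,y)$, $\mathcal K=\mathcal K_{\rm p}\times\mathcal K_{\rm d}$, $D=\operatorname{diag}(D_{\rm p},D_{\rm d})$, and
$$
F(z):=(c-G^\top y,\ Gx-h)=Bz+q .
$$
The matrix $B$ is skew-symmetric with $\|B\|=\|G\|$, and $\langle z,F(z)\rangle=\langle q,z\rangle$ is the duality gap. A point $z$ is a saddle point if and only if
$$
z\in D\mathcal K,\qquad F(z)\in D^{-1}\mathcal K^*,\qquad \langle q,z\rangle=0 .
$$
We assume that the set $\mathcal Z^*$ of saddle points is nonempty. Fix $z^*\in\mathcal Z^*$ and $R>0$ with $\|z^*\|^2+\|F(z^*)\|^2\le R^2$, and measure the error of a point by
$$
\operatorname{err}(z):=\max\Big\{\operatorname{dist}(z,D\mathcal K),\ \operatorname{dist}(F(z),D^{-1}\mathcal K^*),\ \frac{|\langle q,z\rangle|}{3R}\Big\}.
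$$
For $z\in D\mathcal K$, the KKT mapping is $\mathcal F(z):=\{F(z)-f: f\in D^{-1}\mathcal K^*,\ \langle f,z\rangle=0\}$.

### 2.1 The base algorithm

One PDHG step is the map $T(x,y)=(\hat x,\hat y)$, where
$$
\hat x=\operatorname{Proj}_{D_{\rm p}\mathcal K_{\rm p}}\big(x-\tfrac12(c-G^\top y)\big),\qquad
\hat y=\operatorname{Proj}_{D_{\rm d}\mathcal K_{\rm d}}\big(y+\tfrac12(h-G(2\hat x-x))\big).
$$
Let $M=\begin{pmatrix}2I&G^\top\\G&2I\end{pmatrix}$, so that $I\preceq M\preceq3I$, and let $\|z\|_M^2=\langle z,Mz\rangle$.

By the *base algorithm* we mean Algorithm 1 of Lin et al. (2025) with $\alpha=1$ and $\beta=0.4$, started at the origin. It iterates
$$
z^{t,k+1}=\tfrac{k+1}{k+2}(2T-I)z^{t,k}+\tfrac1{k+2}z^{t,0}.
$$
It restarts from the current iterate or the average of the iterates, whichever has the smaller residual $\|z-Tz\|_M$, once that residual is at most $0.4$ times the residual of $z^{t,0}$. Its output $\hat z^N$ after $N$ iterations in total is the image under $T$ of the last iterate.

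We use the following facts (Lin et al. 2025, Lemma 1, Theorem 1 and Section 4), in which $R_0\ge\operatorname{dist}(0,\mathcal Z^*)$.

- **(F1)** $\mathcal F$ is monotone, $M(z-Tz)\in\mathcal F(Tz)$, and $T$ and $2T-I$ are nonexpansive in $\|\cdot\|_M$.
- **(F2)** $\hat z^N$ converges to a saddle point, and $\operatorname{dist}(0,\mathcal F(\hat z^N))\le8R_0/(N+1)$.
- **(F3)** Suppose that the local error bound
$$
\gamma\operatorname{dist}(z,\mathcal Z^*)\le\operatorname{dist}(0,\mathcal F(z)) \tag{2}
$$
holds for all $z\in D\mathcal K$ near the limit. Then there is $N_0$ such that $\operatorname{dist}(0,\mathcal F(\hat z^N))\le\epsilon$ whenever $0<\epsilon\le R_0$ and $N\ge N_0+3(1+3/\gamma)\log(8R_0/\epsilon)$.

We also need a bound on how fast the outputs can grow, which is proved in Appendix A.

**Lemma 1.** *For every $z^\circ\in D\mathcal K$, we have $\|\hat z^N\|\le3\|z^\circ\|+2(N+1)\operatorname{dist}(0,\mathcal F(z^\circ))$.*

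Taking $z^\circ=z^*$ gives $\|\hat z^N\|\le3R$. Since $|\langle q,z\rangle|\le\|z\|\operatorname{dist}(0,\mathcal F(z))$, exact rescaled projections yield
$$
\operatorname{err}(\hat z^N)\le\frac{8R}{N+1}. \tag{3}
$$
This is the guarantee that we want to reproduce.

The radius $R$ includes the slack $F(z^*)$, which (F2) does not need. Suppose the linear constraints are equalities and $\|c\|=\|h\|$, as arranged by the initial primal weight of PDCS. Then $\|c\|\le\|x^*\|$, so one can take $R=\sqrt3\,\|z^*\|$ and the difference is only a constant.

## 3 A Reformulation over the Standard Cones

Different matrices can describe the same rescaled cone. We look for one that is well conditioned on the cone and on its dual, although it may be badly conditioned on the whole space.

**Definition 1.** A positive diagonal matrix $E$ is *$\chi$-balanced* for $\mathcal K$ if
$$
\|w\|^2\le\chi\|Ew\|^2\quad(w\in\mathcal K),\qquad \|v\|^2\le\chi\|E^{-1}v\|^2\quad(v\in\mathcal K^*). \tag{4}
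$$
Let $\chi(\mathcal K,D)$ be the infimum of all $\chi$ for which some $\chi$-balanced $E$ satisfies $E\mathcal K=D\mathcal K$. The *price of rescaling* is $\chi(\mathcal K):=\sup_D\chi(\mathcal K,D)$.

A scalar multiple of $D$ shows that $\chi(\mathcal K,D)\le\kappa(D)$. For a product of cones, (4) can be checked block by block.

Given $E$ with $E\mathcal K=D\mathcal K$, define the diagonal matrices
$$
S:=(I+E^2)^{-1/2},\qquad C:=ES,\qquad\text{so that}\quad C^2+S^2=I.
$$
Substituting $x=C_{\rm p}u_{\rm p}$ and introducing a slack variable turns (1) into
$$
\min_{u_{\rm p},\,v_{\rm d}}\ \langle C_{\rm p}c,u_{\rm p}\rangle\quad\text{s.t.}\quad
C_{\rm d}GC_{\rm p}u_{\rm p}-S_{\rm d}v_{\rm d}=C_{\rm d}h,\quad S_{\rm p}u_{\rm p}\in\mathcal K_{\rm p},\quad v_{\rm d}\in\mathcal K_{\rm d}^*. \tag{5}
$$
Let $u_{\rm d}$ and $v_{\rm p}\in\mathcal K_{\rm p}^*$ be the multipliers of the first two constraints, and put $u=(u_{\rm p},u_{\rm d})$ and $v=(v_{\rm p},v_{\rm d})$. Program (5) has the form (1) with unrescaled cones, and its constraint matrix again has norm at most one (Appendix A).

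> **Algorithm 1: Diagonal rescaling with standard projections**
>
> 1. Choose a $\chi$-balanced $E$ with $E\mathcal K=D\mathcal K$, block by block (Section 4).
> 2. Run $N$ iterations of the base algorithm on (5), with output $(u^N,v^N)$.
> 3. Return $z^N:=Cu^N$.

A PDHG step on (5) uses one product with $G$, one with $G^\top$, and one projection onto $\mathcal K^*$. By Moreau's decomposition, the last costs one projection onto $\mathcal K$.

**Theorem 1.** *Let $z^N$ be generated by Algorithm 1.*

*(a) The points $z^N$ converge to some $z^\infty\in\mathcal Z^*$, and*
$$
\operatorname{err}(z^N)\le(1+\chi)\,\frac{8R}{N+1}.
$$

*(b) Suppose further that (2) holds near $z^\infty$. Then there is $N_0$ such that $\operatorname{err}(z^N)\le\epsilon$ whenever $0<\epsilon\le R$ and*
$$
N\ge N_0+210\,L^2\Big(1+\frac1\gamma\Big)\log\frac{8(1+\chi)R}{\epsilon}.
$$
*Here $L=\max_iL_i$ over the blocks $E_i$ of $E$, and $L_i^2=1+\max\{\|E_i\|,\|E_i^{-1}\|\}^2$.*

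*(c) Suppose that block $i$ is a second-order cone, that the first entry of $E_i$ is $1$, and that $z^\infty$ and $F(z^\infty)$ are both nonzero on this block. Let $\lambda_i$ be the ratio of their first coordinates. Then (b) also holds with $L_i=5\max\{\lambda_i,1/\lambda_i\}$.*

The proof is given in Appendix A. Part (a) is the guarantee (3) multiplied by $1+\chi$. Ding et al. (2026) show that (2) holds near strictly complementary solutions for the cones considered here. The constant in (b) may depend on the spread of the rescaling within a block, and (c) removes this dependence for active second-order cones. The activity hypothesis holds for the cone in the epigraph form of a quadratic objective.

## 4 The Price of Rescaling

This section shows that $\chi$ can be bounded independently of $D$.

**Theorem 2.**

*(a) $\chi(\mathcal K_{\rm soc}^d)=2$ for every $d\ge3$. In every dimension, $D$ divided by its first entry is $2$-balanced.*

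*(b) $\chi(\mathbb S_+^n)=\sqrt n$ for every $n$. If $D\in\mathbb S^n$ has $k$ distinct rows, then some $\sqrt k$-balanced $E$ satisfies $E\circ\mathbb S^n_+=D\circ\mathbb S^n_+$.*

*(c) $\chi(\mathcal K_{\exp})=\infty$.*

For the semidefinite cone, $D$ has $n(n+1)/2$ free entries. The admissible matrices $E=D\circ gg^\top$ offer only $n$ parameters. The obvious choice $E_{ii}=1$ is $n$-balanced, because $\|W\|^2\le(\operatorname{tr}W)^2\le n\sum_iW_{ii}^2$ for $W\succeq0$. A scalar multiple of it need not do better than about $n/2$. This happens when the off-diagonal weights are tiny on one half of the indices and huge on the other half. The optimal choice comes from the following lemma.

**Lemma 2.** *Let $H\in\mathbb S^n$ have positive entries. There are positive vectors $t,t'$ and matrices $Y,U\in\mathbb S^n$ such that*
$$
tt^\top\preceq Y\le H,\qquad t't'^\top\preceq U\le1/H,\qquad t_it_i'=n^{-1/2}\ \text{ for all }i.
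$$

The matrices $Y$ and $U$ are primal and dual solutions of one convex program. An approximate solution is enough, and it depends only on $D$.

**Proposition 1.** *For every $D\in\mathbb S^n$ with positive entries, a $2\sqrt n$-balanced $E$ with $E\circ\mathbb S^n_+=D\circ\mathbb S^n_+$ can be computed with $24n$ eigendecompositions of order $n$ and $O(n^3)$ further operations.*

Zero, free and nonnegative cones are unchanged by rescaling, so $E_i=I$ serves for them. For an exponential block, we regard the rescaled cone itself as the standard one, take $E_i=I$, and use the projection of Lin et al. (2025). Theorems 1 and 2 and Proposition 1 then give the following.

**Corollary 1.** *Let $\mathcal K$ be a product of zero, free, nonnegative, second-order and exponential cones, and of semidefinite cones of order at most $n$. For every $D$, Algorithm 1 reaches $\operatorname{err}(z^N)\le\epsilon$ within $8(1+2\sqrt n)R/\epsilon$ iterations, and within $24R/\epsilon$ iterations if there are no semidefinite blocks. Each PDHG step uses one closed-form projection per second-order cone and one eigendecomposition per semidefinite cone.*

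The same construction computes the rescaled projection itself.

**Corollary 2.** *Let $W^*$ minimize $\|D\circ(W-W_0)\|$ over $W\succeq0$. For all positive weights $D$, a symmetric matrix $W$ with $\|D\circ(W-W^*)\|\le\epsilon\|D\circ W_0\|$ can be computed with $O(n+\sqrt n/\epsilon^2)$ eigendecompositions.*

The proofs for this section are given in Appendix B.

## 5 Lower Bounds

We first show that rescaling the original formulation by congruences is not a substitute for Algorithm 1. For $\ell\ge1$, consider the feasibility problem
$$
W\in\mathbb S_+^2,\qquad W_{11}\pm\ell W_{12}=1,\qquad W_{22}\pm\ell W_{12}=1. \tag{6}
$$

**Proposition 2.** *Under every diagonal rescaling of the rows and variables of (6) that preserves $\mathbb S^2_+$ and has $\|G\|\le1$, the output of the base algorithm violates an equation of (6) by more than $1/2$ as long as $N+1\le\ell/6$. Under a suitable entrywise rescaling, the output of Algorithm 1 violates each constraint of (6) by at most $39/(N+1)$, for every $\ell$.*

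The next theorem shows that Theorem 1(a) is sharp up to an absolute constant in two senses. Part (a) concerns all algorithms on a worst-case cone. Part (b) concerns Algorithm 1 on every cone.

**Theorem 3.**

*(a) Let $\chi\ge1$ and $N+1\ge\chi^2$. Consider any deterministic algorithm that knows $c,G,h,D,\mathcal K_{\rm d}$ and accesses $\mathcal K_{\rm p}$ only through $N$ Euclidean projections. There is an instance of (1) in which $D$ is $\chi$-balanced and the output $z$ satisfies*
$$
\operatorname{err}(z)\ge\frac{\chi R}{9(N+1)}.
$$

*(b) Fix a cone $\mathcal K_{\rm p}$ and a positive diagonal matrix $E_{\rm p}$. Let $\chi$ be the least constant for which $E_{\rm p}$ is $\chi$-balanced, and suppose $\chi>128$. For all sufficiently large $N$, there is an instance of (1) with primal cone $E_{\rm p}\mathcal K_{\rm p}$ and polyhedral $\mathcal K_{\rm d}$ on which Algorithm 1 with $E=\operatorname{diag}(E_{\rm p},I)$ satisfies*
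$$
\operatorname{err}(z^N)\ge\frac{\chi R}{448(N+1)}.
$$

The proofs are given in Appendix C. Part (a) allows unlimited computation with the data, including matrix factorizations. Part (b) and Theorem 2(b) show that Algorithm 1 does lose a factor of order $\sqrt n$ on some semidefinite programs, however $E$ is chosen from $D$. They do not exclude a smaller loss for methods that exploit the semidefinite cone in other ways.

## 6 Conclusions

The sublinear guarantee of an arbitrary diagonal rescaling can be obtained from standard projections, at a loss of $3$ for second-order cones and $1+\sqrt n$ for semidefinite cones. This extends the rescaling of Lin et al. (2025) to semidefinite programs without a new projection routine. For the exponential cone the price is unbounded, so their specialized projection remains the appropriate tool. We leave open whether the local linear rate on semidefinite blocks can also be made uniform in the rescaling, and how the reformulation performs in practice.

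## Appendix A. Convergence of Algorithm 1

### A.1 Proof of Lemma 1

Let $r$ be the element of least norm in $\mathcal F(z^\circ)$. By (F1), $\langle r-M(z^\circ-Tz^\circ),\,z^\circ-Tz^\circ\rangle\ge0$. Since $M\succeq I$, this gives $\|z^\circ-Tz^\circ\|_M\le\|r\|$.

By nonexpansiveness, applying $T$ increases the $M$-distance to $z^\circ$ by at most $\|r\|$, and applying $2T-I$ increases it by at most $2\|r\|$. All other operations of the algorithm are convex combinations of earlier points. Hence $\|\hat z^N-z^\circ\|_M\le\|z^\circ\|_M+(2N+1)\|r\|$, and the claim follows from $I\preceq M\preceq3I$. ∎

### A.2 Properties of the reformulation

Write $\zeta=(u,v)$, $z=Cu$, and $\Gamma:=\{(w,v)\in\mathcal K\times\mathcal K^*:\langle w,v\rangle=0\}$. Differentiating the Lagrangian of (5) shows that, up to the order of the coordinates, its KKT mapping is
$$
\widetilde{\mathcal F}(\zeta)=\big\{(r_1,r_2):\ r_1=CF(z)-Sv,\ \ r_2=Su-w,\ \ (w,v)\in\Gamma\big\}. \tag{7}
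$$
Its linear part is $\widetilde B\zeta=(CBCu-Sv,\ Su)$. By Cauchy–Schwarz and $C^2+S^2=I$,
$$
\langle\zeta',\widetilde B\zeta\rangle\le\|Cu'\|\|Cu\|+\|Su'\|\|v\|+\|v'\|\|Su\|\le\|\zeta'\|\|\zeta\|.
$$
Thus the constraint matrix of (5) has norm at most one, and (F1)–(F3) and Lemma 1 apply to (5).

Since $Su=E^{-1}z$, equation (7) shows that the set of saddle points of (5) is
$$
\widetilde{\mathcal Z}^*=\{(C^{-1}z,\ EF(z)):z\in\mathcal Z^*\}.
$$
Let $\zeta^*$ correspond to $z^*$. We have $E^{-1}z^*\in\mathcal K$ and $EF(z^*)\in\mathcal K^*$, so (4) gives
$$
\|\zeta^*\|^2=\|z^*\|^2+\|E^{-1}z^*\|^2+\|EF(z^*)\|^2\le(1+\chi)R^2. \tag{8}
$$

### A.3 Proof of Theorem 1

*Part (a).* Convergence follows from (F2) and the description of $\widetilde{\mathcal Z}^*$. Let $\zeta=(u,v)$ be the output after $N$ iterations, and let $r$ be the element of least norm in (7). By (F2), Lemma 1 and (8),
$$
\|r\|\le\frac{8\sqrt{1+\chi}\,R}{N+1},\qquad \|\zeta\|\le3\sqrt{1+\chi}\,R. \tag{9}
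$$
It suffices to show that $\operatorname{err}(z)\le\sqrt{1+\chi}\,\|r\|$. Recall that $\operatorname{dist}(a,\mathcal C)=\max\{-\langle s,a\rangle:s\in\mathcal C^*,\ \|s\|\le1\}$ for every cone $\mathcal C$.

First let $s\in E^{-1}\mathcal K^*$ with $\|s\|\le1$. Then $Es\in\mathcal K^*$ and $\|Es\|\le\sqrt\chi$, so
$$
-\langle s,z\rangle=-\langle Es,\,w+r_2\rangle\le\sqrt\chi\,\|r_2\|.
$$
Next let $s\in E\mathcal K$ with $\|s\|\le1$. Then $E^{-1}s\in\mathcal K$ and $\|C^{-1}s\|^2=\|s\|^2+\|E^{-1}s\|^2\le1+\chi$, so
$$
-\langle s,F(z)\rangle=-\langle C^{-1}s,r_1\rangle-\langle E^{-1}s,v\rangle\le\sqrt{1+\chi}\,\|r_1\|.
$$
Finally, $\langle q,z\rangle=\langle u,r_1+Sv\rangle=\langle u,r_1\rangle+\langle r_2,v\rangle$. By (9), this is at most $3R\sqrt{1+\chi}\,\|r\|$ in absolute value.

*Part (b).* Let $\zeta^\infty$ be the limit of the outputs. We use only the following property of $L\ge1$. For all $(w,v),(w',v')\in\Gamma$ near $(E^{-1}z^\infty,EF(z^\infty))$,
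$$
\|(w-w',\,v-v')\|\le L\,\|(C(w-w'),\,S(v-v'))\|. \tag{10}
$$
This can be checked block by block. It holds for the $L_i$ in (b) because $\|C_i^{-1}\|^2=1+\|E_i^{-1}\|^2$ and $\|S_i^{-1}\|^2=1+\|E_i\|^2$.

We claim that every $\zeta$ near $\zeta^\infty$ and every $r\in\widetilde{\mathcal F}(\zeta)$ satisfy
$$
\operatorname{dist}(\zeta,\widetilde{\mathcal Z}^*)\le23L^2(1+1/\gamma)\,\|r\|. \tag{11}
$$
We may assume $\|r\|\le\|\zeta-\zeta^\infty\|$, since otherwise (11) is trivial. By continuity, all points below then lie in the neighborhoods required by (2) and (10).

For $(w',v')\in\Gamma$, put $z'=Ew'$, $f'=E^{-1}v'$, $u'=C^{-1}z'$ and $\zeta'=(u',v')$. By (7),
$$
C(w-w')=S(z-z')-Cr_2,\qquad S(v-v')=C(F(z)-f')-r_1 .
$$
Also $\|u-u'\|^2=\|z-z'\|^2+\|w-w'+r_2\|^2$. Together with (10), these identities give
$$
\|\zeta-\zeta'\|\le2L\big(\|(z-z',\,F(z)-f')\|+\|r\|\big). \tag{12}
$$

We apply (12) twice. First choose $z'=\operatorname{Proj}_{D\mathcal K}(z-F(z))$ and $f'=z'-z+F(z)$. Moreau's decomposition gives $(w',v')\in\Gamma$. With $\delta:=z-z'=F(z)-f'$, we have
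$$
\|\delta\|^2=\langle u-u',\,r_1+S(v-v')\rangle=\langle\zeta-\zeta',r\rangle+\langle w-w',v-v'\rangle.
$$
The last term equals $-\langle w,v'\rangle-\langle w',v\rangle\le0$. So (12) yields $\|\delta\|^2\le2L(\sqrt2\|\delta\|+\|r\|)\|r\|$, and hence $\|\delta\|\le4L\|r\|$.

The vector $F(z')-f'$ belongs to $\mathcal F(z')$ and has norm at most $2\|\delta\|$. Therefore (2) gives
$$
\operatorname{dist}(z,\mathcal Z^*)\le(1+2/\gamma)\|\delta\|\le4L(1+2/\gamma)\|r\|.
$$
Now apply (12) with $z'$ the saddle point nearest to $z$ and $f'=F(z')$. This gives
$$
\operatorname{dist}(\zeta,\widetilde{\mathcal Z}^*)\le2L\big(\sqrt2\operatorname{dist}(z,\mathcal Z^*)+\|r\|\big),
$$
which implies (11).

Apply (F3) to (5) with the error bound (11), the radius $R_0=\sqrt{1+\chi}\,R$ and the accuracy $\epsilon/\sqrt{1+\chi}$. Since $\operatorname{err}(z^N)\le\sqrt{1+\chi}\,\|r\|$ by the proof of (a), part (b) follows.

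*Part (c).* We verify (10) on this block. All four vectors are nonzero, so complementarity gives $w_1=\|\bar w\|$ and $v=\lambda(w_1,-\bar w)$ with $\lambda>0$. The same holds for the primed pair with some $\lambda'$.

Put $a=w-w'$ and $b=v-v'$. The tail of $b+\lambda a$ is $(\lambda'-\lambda)\bar w'$, whose norm is $|v_1'-\lambda w_1'|=|b_1-\lambda a_1|$. The first entries of $C$ and $S$ equal $1/\sqrt2$, so
$$
\|b+\lambda a\|^2=2b_1^2+2\lambda^2a_1^2\le4Q^2,\qquad\text{where } Q^2:=\|Sb\|^2+\lambda^2\|Ca\|^2 .
$$
The triangle inequality now gives $\|Cb\|\le3Q$ and $\lambda\|Sa\|\le3Q$. Consequently,
$$
\|a\|^2+\|b\|^2\le\big(10+9\max\{\lambda,1/\lambda\}^2\big)\big(\|Ca\|^2+\|Sb\|^2\big).
$$
In a small enough neighborhood, the first factor is at most $25\max\{\lambda_i,1/\lambda_i\}^2$. ∎

## Appendix B. Balanced rescalings

### B.1 Proof of Lemma 2

Consider the convex program
$$
\max_{t>0,\ Y\in\mathbb S^n}\ 2\sum_i\log t_i\quad\text{s.t.}\quad tt^\top\preceq Y,\quad Y\le H .
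$$
Its feasible set is bounded, since $Y\succeq0$ and $t_i^2\le Y_{ii}\le H_{ii}$. The objective tends to $-\infty$ when some $t_i$ tends to zero, so the maximum is attained. Both constraints hold strictly at $Y=\eta I$ when $\|t\|^2<\eta<\min_iH_{ii}$.

Hence an optimal pair has Lagrange multipliers $U\succeq0$ for the first constraint and $U'\ge0$ for the second. Stationarity in $Y$ gives $U=U'$, so $U$ is both positive semidefinite and entrywise nonnegative. Stationarity in $t$ gives $(Ut)_i=1/t_i$. Complementary slackness gives $U(Y-tt^\top)=0$ and $U\circ(H-Y)=0$. For every $i$, it follows that
$$
\sum_jU_{ij}H_{ij}=\sum_jU_{ij}Y_{ij}=(UY)_{ii}=(Ut)_i\,t_i=1 .
$$
All terms on the left are nonnegative, so $U\le1/H$.

Put $t'=Ut/\sqrt n$, so that $t_it_i'=n^{-1/2}$. Since $t^\top Ut=n$, the Cauchy–Schwarz inequality for $U$ gives $\langle\xi,t'\rangle^2\le\xi^\top U\xi$ for all $\xi$. Thus $t't'^\top\preceq U$. ∎

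### B.2 Proof of Theorem 2

We first turn the conclusion of Lemma 2 into a balanced matrix.

**Lemma 3.** *Let $H=D\circ D$. Suppose that $t,t'>0$ satisfy $t_it_i'\ge k^{-1/2}$ for all $i$, and that*
$$
tt^\top\preceq Y\le\theta H,\qquad t't'^\top\preceq U\le\theta/H.
$$
*Then $E_{ij}:=k^{-1/4}(t_it_j)^{-1/2}D_{ij}$ is $\theta\sqrt k$-balanced, and $E\circ\mathbb S^n_+=D\circ\mathbb S^n_+$.*

*Proof.* The cones agree because $E$ and $D$ differ by a diagonal congruence. Let $W,V\succeq0$, and define $P_{ij}=W_{ij}^2/(t_it_j)$ and $Q_{ij}=V_{ij}^2t_it_j$. These matrices are entrywise nonnegative, and they are positive semidefinite by the Schur product theorem. Pairing with them therefore preserves both orders, so
$$
\|W\|^2=\langle tt^\top,P\rangle\le\langle Y,P\rangle\le\theta\langle H,P\rangle=\theta\sqrt k\,\|E\circ W\|^2,
$$
$$
\frac{\|V\|^2}{k}\le\langle t't'^\top,Q\rangle\le\langle U,Q\rangle\le\theta\langle1/H,Q\rangle=\frac{\theta}{\sqrt k}\,\|V/E\|^2 .\qquad∎
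$$

If $E\mathcal K=D\mathcal K$, then $D^{-1}E$ is a positive diagonal automorphism of $\mathcal K$. We use this in each lower bound below.

*Part (a).* Every $w$ in the self-dual cone $\mathcal K^d_{\rm soc}$ satisfies $\|w\|^2\le2w_1^2$. So any $E$ with first entry $1$ is $2$-balanced.

A positive diagonal automorphism keeps the vectors $e_1+e_j$ on the boundary, where $e_j$ are the coordinate vectors. It is therefore scalar. Take $D=\operatorname{diag}(1,\delta,1/\delta,1,\dots,1)$ and $E=\mu D$. Testing (4) with $w=e_1+e_2$ and $v=e_1+e_3$ gives $2\le\chi\mu^{\pm2}(1+\delta^2)$. Hence $\chi\ge2/(1+\delta^2)$, and we let $\delta\to0$.

*Part (b).* If $D$ has $k$ distinct rows, then $H=D\circ D$ is constant on the blocks of a partition of the indices into $k$ classes. Apply Lemma 2 to the $k\times k$ matrix of block values, and extend $t,t',Y,U$ to be constant on classes and blocks. This preserves both orders, so Lemma 3 applies with $\theta=1$.

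For the lower bound, an automorphism maps the all-ones matrix $J$ to a matrix of rank one, because $J$ spans an extreme ray. So every admissible $E$ has the form $D\circ gg^\top$ with $g>0$. Take $D_{ii}=1$ and $D_{ij}=\delta$ for $i\ne j$. Testing (4) with $V=e_ie_i^\top$ gives $g_i^4\le\chi$. Testing it with $W=J$ then gives $n^2\le\chi^2(n+\delta^2n^2)$. Letting $\delta\to0$ shows that $\chi(\mathbb S^n_+)\ge\sqrt n$.

*Part (c).* An automorphism $\operatorname{diag}(g_r,g_s,g_t)$ keeps the points $(\rho,1,e^\rho)$ on the boundary. Thus $g_te^\rho=g_se^{\rho g_r/g_s}$ for all $\rho$, and the automorphism is scalar. Let $D=\operatorname{diag}(d_r,d_s,d_t)$. Testing (4) with $(-1,0,0)\in\mathcal K_{\exp}$ and $(0,0,1)\in\mathcal K_{\exp}^*$ gives $\chi\ge d_t/d_r$, which is unbounded. ∎

### B.3 Proof of Proposition 1

After a diagonal congruence, we may assume $H_{ii}=1$, where $H=D\circ D$. Let $\Omega$ be the convex set of all $(Y,t,U,t')$ with
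$$
-1\le Y_{ij}\le\min\{1,H_{ij}\},\quad -1\le U_{ij}\le\min\{1,1/H_{ij}\},\quad t,t'\in[0,1]^n,\quad t_it_i'\ge n^{-1/2}.
$$
Write $A_+=\operatorname{Proj}_{\mathbb S^n_+}(A)$, and define
$$
\varphi=\tfrac12\|(tt^\top-Y)_+\|^2+\tfrac12\|(t't'^\top-U)_+\|^2 .
$$
The function $A\mapsto\|A_+\|^2$ is convex and nondecreasing in $\preceq$, and $t\mapsto tt^\top$ is convex in $\preceq$. Hence $\varphi$ is convex. By Lemma 2, its minimum on $\Omega$ is zero.

Use the norm $(\|Y\|^2+n\|t\|^2+\|U\|^2+n\|t'\|^2)^{1/2}$. With $A=tt^\top-Y$, the partial gradients in $Y$ and $t$ are $-A_+$ and $2A_+t$. On $\Omega$ we have $\|A\|\le2n$ and $\|t\|\le\sqrt n$. If $(Y,t)$ moves by $\Delta$ in this norm, then $A_+$ moves by at most $\sqrt5\Delta$, and $2A_+t/\sqrt n$ moves by at most $(2\sqrt5+4)\Delta$. The same holds for $(U,t')$, so $\nabla\varphi$ is $9$-Lipschitz on $\Omega$.

Start from $Y=U=0$ and $t=t'=(1,\dots,1)$, which is within distance $2n$ of every point of $\Omega$. After $j$ gradient evaluations, all at points of $\Omega$, the accelerated method of Nesterov (2005, Theorem 2) has
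$$
\varphi\le\frac{2\cdot9\cdot(2n)^2}{j^2}.
$$
So $j=12n$ gives $\varphi\le1/2$. Each gradient costs two eigendecompositions. Each projection onto $\Omega$ consists of entrywise clipping and $n$ planar projections, which reduce to quartic equations.

At the resulting point, $tt^\top\preceq Y+I\le2H$ and $t't'^\top\preceq U+I\le2/H$. Lemma 3 applies with $\theta=2$ and $k=n$. ∎

### B.4 Proof of Corollary 2

Take $E$ from Proposition 1, with $\chi=2\sqrt n$. Put $a=D\circ W_0$ and $z^*=D\circ W^*$, which is the projection of $a$ onto the rescaled cone. For $u\in\mathbb S^n$ and $v\succeq0$, define
$$
\mathcal L(u,v)=\tfrac12\|Cu-a\|^2-\langle v,Su\rangle .
$$
By Moreau's decomposition, $(u^*,v^*)=(C^{-1}z^*,E(z^*-a))$ is a saddle point, and $\|z^*\|^2+\|z^*-a\|^2=\|a\|^2$. As in (8), we obtain $\|u^*\|^2+\|v^*\|^2\le(1+\chi)\|a\|^2$.

Run PDHG from the origin with unit step sizes:
$$
u^+=(I+C^2)^{-1}(u+Sv+Ca),\qquad v^+=\big(v-S(2u^+-u)\big)_+ .
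$$
Since $\|S\|<1$, Theorem 1 of Chambolle and Pock (2016) shows that the averages of the first $N$ iterates satisfy
$$
\mathcal L(\bar u,v^*)-\mathcal L(u^*,\bar v)\le\frac{\|u^*\|^2+\|v^*\|^2}{N}.
$$
The left side is at least $\mathcal L(\bar u,v^*)-\mathcal L(u^*,v^*)=\frac12\|C\bar u-z^*\|^2$. Thus $W=(C\bar u)/D$ has the required accuracy once $N\ge2(1+\chi)/\epsilon^2$. ∎

## Appendix C. Proofs of the lower bounds

### C.1 Proof of Proposition 2

A cone-preserving rescaling substitutes $W=gg^\top\circ X$ and multiplies the four equations by positive numbers. These numbers form the new right-hand side $h$. The column of $G$ for the off-diagonal coordinate has norm $\ell g_1g_2\|h\|/\sqrt2\le1$.

Lemma 1 with $z^\circ=0$ gives $\|X\|\le2(N+1)\|h\|$ for the output. Hence, when $N+1\le\ell/6$,
$$
\min\{W_{11},W_{22}\}\le g_1g_2\|X\|\le\frac{2\sqrt2\,(N+1)}{\ell}<\frac12 .
$$
One of the equations is then violated by more than $1/2$.

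For the second claim, substitute $X=D\circ W$ with $D_{11}=D_{22}=1$ and $D_{12}=\ell$, and divide the equations by $\sqrt2$. Then $G$ has orthonormal columns, and $z^*=(I,0)$ gives $R=\sqrt2$. Theorems 1 and 2 with $\chi=\sqrt2$ bound each violation in (6) by $\sqrt2\operatorname{err}(z^N)\le39/(N+1)$. ∎

### C.2 Proof of Theorem 3(a)

Let $m=N+1$ and $x=(\xi,\eta)\in\mathbb R^{3m}\times\mathbb R^{3m}$. Take
$$
c=0,\qquad Gx=\xi,\qquad h=\chi e_1,\qquad \mathcal K_{\rm d}=\mathbb R^{3m},\qquad D_{\rm p}=\operatorname{diag}(\chi^{1/2}I,\chi^{-1/2}I),\qquad D_{\rm d}=I,
$$
where $e_1$ is a fixed unit vector. This $D$ is $\chi$-balanced for every cone.

We will choose orthonormal systems $e_1,\dots,e_{2m}$ and $f_1,\dots,f_{2m}$ in $\mathbb R^{3m}$. The cone $\mathcal K_{\rm p}$ is the linear span of the orthonormal vectors
$$
b_j=\tfrac12(e_j-e_{j+1},\ f_j+f_{j+1})\quad(j<2m),\qquad b_{2m}=\tfrac1{\sqrt2}(e_{2m},f_{2m}).
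$$

Fix $f_1$ in advance. On receiving query $w_i$, choose $e_{i+1}$ and $f_{i+1}$ orthogonal to their predecessors and to the corresponding halves of $w_1,\dots,w_i$. Answer with $\sum_{j\le i}\langle b_j,w_i\rangle b_j$. After the algorithm outputs $x=(\xi,\eta)$, choose the remaining vectors orthogonal to their predecessors, to all queries and to the output. The dimension $3m$ is sufficient for these choices. Every answer is then the exact projection onto $\mathcal K_{\rm p}$, and $\langle f_j,\eta\rangle=0$ for $j>m$.

The point
$$
x^*=2\sqrt\chi\,D_{\rm p}\Big(\sum_{j<2m}b_j+\tfrac1{\sqrt2}b_{2m}\Big)=\Big(\chi e_1,\ f_1+2\sum_{j=2}^{2m}f_j\Big)
$$
is feasible. So $z^*=(x^*,0)$ is a saddle point with $F(z^*)=0$. Since $\chi^2\le m$, we may take $R=3\sqrt m$.

Put $\alpha_j=2m$ for $j\le m$ and $\alpha_{m+i}=2m-2i+1$ for $1\le i\le m$. The vector $(\sum_j\alpha_je_j,\ -\sum_{j>m}f_j)$ is orthogonal to every $b_j$. Therefore
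$$
s=\Big(\sum_j\alpha_je_j,\ -\chi\sum_{j>m}f_j\Big)
$$
is orthogonal to $D_{\rm p}\mathcal K_{\rm p}$, and $\|s\|^2\le8m^3+\chi^2m\le9m^3$. For the output,
$$
2m\chi-\|s\|\,\|\xi-h\|\le\langle s,x\rangle\le\|s\|\operatorname{dist}(x,D_{\rm p}\mathcal K_{\rm p}).
$$
Both $\|\xi-h\|$ and the distance on the right are at most $\operatorname{err}(z)$. Thus
$$
\operatorname{err}(z)\ge\frac{m\chi}{\|s\|}\ge\frac{\chi}{3\sqrt m}=\frac{\chi R}{9m}.\qquad∎
$$

### C.3 Proof of Theorem 3(b)

Put $\varepsilon=\chi/(16(N+1))$. We write $o(1)$ for terms that vanish as $N\to\infty$ with $\mathcal K_{\rm p}$ and $E_{\rm p}$ fixed. By compactness, one of the inequalities in (4) holds with equality at a nonzero vector.

In each of the two cases, we construct an instance with $R=2$ and a point $\zeta^\circ=(C^{-1}z^\circ,v^\circ)$ such that
$$
\|\zeta^\circ\|\le\sqrt2+o(1),\qquad\operatorname{dist}(0,\widetilde{\mathcal F}(\zeta^\circ))\le\varepsilon/\sqrt\chi .
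$$
By Lemma 1, the output $\zeta=(u^N,v^N)$ then satisfies $\|\zeta\|\le3\sqrt2+\sqrt\chi/8+o(1)$. We also show that $\operatorname{err}(z^N)\le\varepsilon/14$ would force $\|\zeta\|\ge\sqrt\chi/2-o(1)$. For $\chi>128$ and large $N$, these bounds are incompatible. Hence $\operatorname{err}(z^N)>\varepsilon/14$, which is the claim.

*Case 1: a unit vector $p\in E_{\rm p}\mathcal K_{\rm p}$ has $\|E_{\rm p}^{-1}p\|^2=\chi$.* Let $\Pi=I-pp^\top$, and consider
$$
\min\ -\varepsilon\langle p,x\rangle\quad\text{s.t.}\quad\Pi x=0,\quad1-\langle p,x\rangle\ge0,\quad x\in E_{\rm p}\mathcal K_{\rm p}.
$$
Here $\|G\|=1$ and
$$
F(x,y_1,y_2)=\big((y_2-\varepsilon)p-\Pi y_1,\ \Pi x,\ 1-\langle p,x\rangle\big).
$$
The point $(p,0,\varepsilon)$ is a saddle point at which $F$ vanishes, so $R=2$ is valid.

Let $p'=C_{\rm p}^{-2}p/(1+\chi)$. Since $\|C_{\rm p}^{-1}p\|^2=1+\chi$, we have $\langle p,p'\rangle=1$. Take $z^\circ=(0,\varepsilon(p'-p),0)$ and $v^\circ=(0,0,1)$, so that $F(z^\circ)=(-\varepsilon p',0,1)$. Choosing $w=z^\circ$ in (7) gives a residual of norm $\varepsilon\|C_{\rm p}p'\|=\varepsilon/\sqrt{1+\chi}$.

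Suppose $\operatorname{err}(z^N)\le\varepsilon/14$. Then $\|\Pi x\|\le\varepsilon/14$, and pairing the first block of $F$ with $p$ gives $y_2\ge13\varepsilon/14$. The gap $y_2-\varepsilon\langle p,x\rangle$ is at most $6\varepsilon/14$, so $\langle p,x\rangle\ge1/2$. Therefore $\|u_{\rm p}\|=\|C_{\rm p}^{-1}x\|\ge\sqrt\chi/2-o(1)$.

*Case 2: a unit vector $p\in E_{\rm p}^{-1}\mathcal K_{\rm p}^*$ has $\|E_{\rm p}p\|^2=\chi$.* Consider
$$
\min\ \langle p,x\rangle\quad\text{s.t.}\quad\langle p,x\rangle+\varepsilon\ge0,\quad x\in E_{\rm p}\mathcal K_{\rm p}.
$$
Here $\|G\|=1$ and $F(x,y)=((1-y)p,\ \langle p,x\rangle+\varepsilon)$. The origin is a saddle point, so $R=2$ is valid.

Take $z^\circ=(-\varepsilon E_{\rm p}^2p/\chi,\ 1)$ and $v^\circ=0$, so that $F(z^\circ)=0$. Choosing $w=(0,1)$ in (7) gives a residual of norm $\varepsilon/\sqrt\chi$.

Suppose $\operatorname{err}(z^N)\le\varepsilon/14$. Then $\langle p,x\rangle\ge-\varepsilon/14$. The gap $\langle p,x\rangle+\varepsilon y$ is at most $6\varepsilon/14$, so $y\le1/2$. By (7) and (9), $v_{\rm p}=(1-y)E_{\rm p}p+o(1)$. Therefore $\|v_{\rm p}\|\ge\sqrt\chi/2-o(1)$. ∎
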